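\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]

\def\ff{\mathbb{F}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Alt}{Alt}

\title{Longest Orbits of Fibonacci Periodic Feedback Shift Registers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how long an orbit of the compositional Fibonacci register of Anantharaman and Sule can be. We take the non-singular form of the register, with an $n$-stage slave and an arbitrary $(n-1)$-stage master, and find the exact maximum for each fixed field $\ff_q$ and all sufficiently large $n$. Over $\ff_2$ the register is a disguised shuffle of $n+1$ cards. The slave therefore multiplies the period of the master by at most $e^{(1+o(1))\sqrt{n\ln n}}$, although it has $2^n$ states. Over the other fields of characteristic two a symplectic form limits this factor to order $q^{\lfloor n/2\rfloor}$. In odd characteristic the loss is only a factor bounded in terms of $q$. To attain the bounds we prove that the product of group elements along a uniformly random de Bruijn word of order $m$ is nearly uniform on a coset of the commutator subgroup, and takes every value in that coset. This holds in any finite group whose random walk mixes in time $q^{o(m)}$.
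\end{abstract}

Category : cs.SY, math.DS, math.CO

\section{Introduction}
One way to lengthen the period of a feedback shift register (FSR) is to let a second register change its feedback coefficients. Anantharaman and Sule \cite{AS} proposed such a composition of a master and a slave, and analyzed its orbits by a Floquet theory over finite fields. They found a three bit slave of period $9$ and suggested the construction as a source of long orbits. Counting states allows an $n$-stage slave over $\ff_q$ to multiply the period of the master by as much as $q^n-1$. Here we determine how much of this factor their Fibonacci register can deliver. The answer depends sharply on the field, and the binary field is by far the worst.

\subsection{The compositional Fibonacci register}
Let $\ff=\ff_q$ have characteristic $p$, and let $n\ge3$. The non-singular register of \cite[Section 6.1]{AS}, written for $n$ stages, is
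\begin{equation}\label{eq:reg}
y_{k+n}=g(y_{k+1},\dots,y_{k+n-1}),\qquad
x_{k+n}=x_k+\sum_{i=1}^{n-1}y_{k+i}\,x_{k+i}.
\end{equation}
At time $k$ the master holds $(y_{k+1},\dots,y_{k+n-1})$ and the slave holds $x(k)=(x_k,\dots,x_{k+n-1})$. The feedback $g:\ff^{n-1}\to\ff$ is arbitrary. An \emph{orbit} will mean a periodic orbit of the whole register. The period of the slave alone divides the orbit length, so our upper bounds apply to it too.

On a master orbit of length $N$ the slave obeys $x(k+1)=A(k)x(k)$, with invertible matrices $A(k)$ of period $N$. Its \emph{monodromy matrix} is $\Phi=A(N-1)\cdots A(0)$. Some vector has the minimal polynomial of $\Phi$ as its annihilator. Hence the longest orbit above this master orbit has length
\begin{equation}\label{eq:len}
N\cdot\ord(\Phi).
\end{equation}

\subsection{Background}
The paper \cite{AS} computes orbit lengths for a given master, mainly when $N$ is prime and $\Phi$ has an $N$-th root. Peinado and F\'uster-Sabater \cite{PF} obtain maximum periods for another family of linear registers with changing feedback. In a cascade connection the output of the master is \emph{added} to the feedback of the slave. For a de Bruijn master and a linear slave, the cycle structure of a cascade is described by Chang, Gong and Wang \cite{CGW} and by Bors, Maghsoudi and Wang \cite{BMW}. There the linear part of the monodromy is a power of one fixed matrix. In \eqref{eq:reg} it is a product of up to $q^{n-1}$ non-commuting matrices. We know of no earlier determination of the values of this product, nor of an upper bound on \eqref{eq:len} beyond state counting.

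Several known ideas enter the proofs. The shuffle that appears is the Rudvalis shuffle, see \cite{Wilson}. Companion matrices generating a symmetric group occur in the work of Beukers and Heckman \cite{BH}. Groups generated by transvections were studied by McLaughlin \cite{McL}, and polynomial diameter bounds for the classical groups are in \cite{GHS,Eb}. We give direct proofs for our generators, which also produce reducible groups. The coupling of a random FSR with independent letters, and the use of repeated windows to switch its path, come from Arratia, Canfield and Hales \cite{ACH}. They study cycle lengths of an unconditioned random FSR. We need to condition on the exponentially rare event of full period, and to follow a product in a group that grows with the register.

\subsection{Formulation of the problem}
\begin{problem}
Determine the greatest orbit length $\Lambda_q(n)$ of \eqref{eq:reg} over all feedback functions $g$.
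\end{problem}

Section \ref{sec:trans} changes variables so that each step depends on one letter of the master. Section \ref{sec:groups} identifies the group generated by these steps, which bounds $\Lambda_q(n)$ from above. Section \ref{sec:db} proves the equidistribution theorem for de Bruijn words (Theorem \ref{thm:db}). Section \ref{sec:long} combines the two and solves the problem for fixed $q$ and all large $n$ (Theorem \ref{thm:main}). It also treats typical binary masters of full period, and shows that removing all but one multiplier lets the binary register reach the full factor $2^n-1$. Section \ref{sec:ex} gives two examples.

\section{Transformation of the slave}\label{sec:trans}
Let $e_0,\dots,e_{n-1}$ be the standard basis of $\ff^n$, with dual basis $e_i^*$. Put $\one=\sum e_i$ and $u_i=\one-e_i$. Define the cyclic shift and a family of transvections by
\[
\sigma(w_0,\dots,w_{n-1})=(w_1,\dots,w_{n-1},w_0),\qquad
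U_i(y)=I+y\,u_ie_i^*=\sigma^{-i}U_0(y)\sigma^i .
\]
Put $B(y)=\sigma U_0(y)$.

\begin{proposition}\label{prop:gauge}
On a master orbit of length $N$, the matrix $\Phi$ is similar to $B(y_{N-1})\cdots B(y_0)$.
\end{proposition}
\begin{proof}
Extend $y$ periodically and set
\[
w_j(k)=x_{k+j}-\sum_{i=0}^{j-1}y_{k+i}x_{k+i},\qquad 0\le j<n.
\]
This is a unitriangular change of variables of period $N$, and $w_0(k)=x_k$. For $j<n-1$ the definition gives $w_j(k+1)=w_{j+1}(k)+y_kw_0(k)$. Equation \eqref{eq:reg} gives $w_{n-1}(k+1)=w_0(k)$. Thus $w(k+1)=B(y_k)w(k)$.
\end{proof}

\subsection{The binary register as a shuffle}
Let $q=2$. Take a deck of $n+1$ cards with colours $c_0,\dots,c_n\in\ff_2$ from top to bottom, and put $w_j=c_j+c_n$. This identifies $\ff_2^n$ with the colourings taken up to complementation. Permutations of the deck act faithfully, as one sees from the colourings with a single $1$. Let $\lambda(n+1)$ be the largest order of an element of $\Sym_{n+1}$. Landau \cite{Landau} proved that $\ln\lambda(n)\sim\sqrt{n\ln n}$.

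\begin{theorem}\label{thm:shuffle}
Let $q=2$ and $n\ge3$. Then $B(1)$ moves the top card to the bottom, and $B(0)$ moves it to the second place from the bottom. Every orbit above a master orbit of length $N$ has length at most $N\lambda(n+1)$.
\end{theorem}
\begin{proof}
Exchanging cards $i$ and $n$ fixes $w_i$ and adds $w_i$ to every other $w_j$. So $U_i(1)$ is the transposition $(i\;n)$. The map $\sigma$ rotates the top $n$ cards. This identifies $B(0)$ and $B(1)$. The bound follows from \eqref{eq:len} and Proposition \ref{prop:gauge}.
\end{proof}

\begin{remark}
In \cite[equation (2)]{AS} the term $x_k$ is also multiplied by $y_k$. Over $\ff_2$ that form has still shorter orbits. The same substitution shows that the letter $1$ rotates the deck and the letter $0$ sends $c$ to $(c_1,\dots,c_n,c_n)$. Both are induced by maps of the positions that weakly preserve cyclic order. A composition of such maps rotates its periodic points, so no orbit is longer than $(n+1)N$.
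\end{remark}

\section{Monodromy groups}\label{sec:groups}
Let $G$ be the group generated by the $B(y)$, and $H$ the group generated by the $U_i(y)$. Then $H$ is normal in $G$ and $G=H\langle\sigma\rangle$. The \emph{length} of an element of $H$ is the least number of factors $U_i(y)$ needed to write it. Put $s=\sum e_i^*$.

\begin{theorem}\label{thm:groups}
Let $n\ge4$.
\begin{enumerate}
\item If $q=2$, then $G=H\cong\Sym_{n+1}$.
\item If $q>2$ is even, then $G=H$. This group is isomorphic to $Sp_n(q)$ for even $n$, and to $\ff^{n-1}\rtimes Sp_{n-1}(q)$ for odd $n$.
\item If $q$ is odd, then $H=SL_n(q)$ when $p\nmid n-1$, and $H=\{h\in SL_n(q):sh=s\}$ when $p\mid n-1$.
\end{enumerate}
Every element of $H$ has length $O(n^3)$. For $q>2$ the commutator subgroup $G'$ equals $H$.
\end{theorem}
\begin{proof}
\textbf{Case 1:} \emph{$q=2$.} Every permutation is a product of at most $3n$ transpositions $(i\;n)$.

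\textbf{Case 2:} \emph{$q>2$ is even.} The form $\langle v,v'\rangle=\sum_{i\ne j}v_iv'_j$ is alternating. Its radical is $0$ for even $n$ and $\ff\one$ for odd $n$. Let $\Gamma$ be the group of its isometries fixing the radical pointwise. This is the group in the statement, and it contains $\sigma$. We work with transposed matrices. The transpose of $U_i(y)$ is the transvection $v\mapsto v+y\langle v,e_i\rangle e_i$, which lies in $\Gamma$. It can reset $v_i$ to any value provided that $\sum_{l\ne i}v_l\ne0$.

Let $v$ be outside the radical, and fix $i$ with $\sum_{l\neq i}v_l\ne0$. While this sum is non-zero, two generators suffice to reset any other coordinate $v_j$: first choose $v_i$ so that $\sum_{l\ne j}v_l\ne0$. Fix $k\ne i$. For each $j\ne i,k$ in turn, reset $v_k$ so that $\sum_{l\ne i}v_l\notin\{0,v_j\}$, which is possible as $q>2$, and then reset $v_j$ to $0$. Finally reset $v_k$ to $1$ and $v_i$ to $0$. This takes $v$ to $e_k$ in $O(n)$ steps. By conjugation, all transvections along $v$ have length $O(n)$.

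Every symplectic matrix is a product of $O(n)$ symplectic transvections \cite[Chapter III]{Artin}, which settles even $n$. For odd $n$ we also need the kernel of $\Gamma\to Sp_{n-1}(q)$. It consists of the maps $x\mapsto x+\langle x,v\rangle\one$. Each non-trivial one is the product of the transvections with parameter $1$ along $v$ and $v+\one$.

\textbf{Case 3:} \emph{$q$ is odd.} For $i\ne j$ we have
\[
U_i(-1)U_j(y)U_i(1)=I+y(e_i-e_j)(e_i^*+e_j^*).
\]
For $k\ne i,j$, the commutator of this matrix with $U_k(1/2)$ is
\begin{equation}\label{eq:comm}
I+y(e_i-e_j)e_k^*,
\end{equation}
which thus has length at most $8$. The matrices $I+ae_k^*$ with $a_k=0$ multiply by adding the vectors $a$, and $(n-1)e_i=u_k+\sum_{j\ne k}(e_i-e_j)$. So if $p\nmid n-1$, every elementary matrix has length $O(n)$, and Gaussian elimination finishes the proof.

If $p\mid n-1$, then $s(u_i)=0$, so $H$ fixes $s$. The stabilizer of $s$ in $SL_n(q)$ acts on the affine space $s=1$ as $\ff^{n-1}\rtimes SL_{n-1}(q)$. Take $e_0$ as origin and the $e_i-e_0$ as a basis. The matrices \eqref{eq:comm} with $j=0$ are the elementary matrices of $SL_{n-1}(q)$. The matrix $I+(e_1-e_2)e_0^*$ moves the origin. We therefore obtain a non-zero translation, and its conjugates give all the others. All lengths are $O(n^2)$.

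In Cases 2 and 3 the group $H$ is perfect and $G/H$ is cyclic, so $G'=H$.
\end{proof}

\subsection{Mixing length}
Let $\Sigma$ be an alphabet of $q\geq2$ letters, and let $G$ be any finite group generated by elements $\pi(a)$, $a\in\Sigma$. The \emph{value} of a word is $\pi(a_1\cdots a_k)=\pi(a_k)\cdots\pi(a_1)$. Groups act on functions by left translation, and $\|\cdot\|$ is the $\ell^2$ norm for counting measure.

\begin{definition}
An integer $\ell\geq1$ is a \textbf{mixing length} for $\pi$ if $G$ has a normal subgroup $H$ such that all $\pi(a)$ lie in one coset of $H$, and the value of a uniformly random word of length $\ell$ is within total variation distance $1/4$ of uniform on $H$.
\end{definition}

In this situation $G/H$ is cyclic of order dividing $\ell$, and $|G|\le2\ell q^\ell$. A mixing length always exists: take for $H$ the set of values of words whose length is divisible by $|G|$. The next lemma is a standard comparison of spectral gap and diameter.

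\begin{lemma}\label{lem:mix}
Let $U_0$ be a homomorphism from $(\ff,+)$ to $GL_n(q)$ and put $U_i=\sigma^{-i}U_0\sigma^i$. Suppose that every element of the group $H$ generated by the $U_i(y)$ has length at most $D$. Then $\pi(y)=\sigma U_0(y)$ has mixing length $n\lceil4nD^2\ln(4|H|)\rceil$. In particular, for fixed $q$, the map $B$ has mixing length $n^{O(1)}$.
\end{lemma}
\begin{proof}
The word $y_0\cdots y_{n-1}$ has value $U_{n-1}(y_{n-1})\cdots U_0(y_0)$. Let $\phi_0$ be a function on $H$ with sum zero and norm one, and put $\phi_{i+1}=\E_yU_i(y)\phi_i$. Each step is an orthogonal projection, so
\[
\delta^2:=1-\|\phi_n\|^2=\sum_i\|\phi_{i+1}-\phi_i\|^2 .
\]
Hence $\|\phi_{i+1}-\phi_0\|\le\sqrt n\,\delta$. Since $U_i(y)$ fixes $\phi_{i+1}$, it moves $\phi_0$ by at most $2\sqrt n\,\delta$. So every $h\in H$ moves $\phi_0$ by at most $2D\sqrt n\,\delta$. The average of $h\phi_0$ is zero, whence $\delta^2\ge1/(4nD^2)$. By the Cauchy--Schwarz inequality, the total variation distance after $kn$ letters is at most $\frac12|H|^{1/2}e^{-k/(8nD^2)}$.
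\end{proof}

\section{Products along de Bruijn words}\label{sec:db}
A \emph{de Bruijn word} of order $m$ is a word of length $q^m$ which, read cyclically, contains each word of length $m$ once. Rotations count as different words. These are the outputs of the $m$-stage masters of full period. For such a word $Y$ and a letter $a$, let $Y^a$ be obtained by deleting the first letter of the cyclic run $a^m$. It is the output of an $m$-stage master of period $q^m-1$.

\begin{theorem}\label{thm:db}
For each $q\ge2$ there is a constant $C$ with the following property. Let the finite group $G$ be generated by $\pi(\Sigma)$, where $|\Sigma|=q$, and let $\ell$ be a mixing length. Let $Y$ be a uniformly random de Bruijn word of order $m\ge3$. Then $\pi(Y)$ lies in a fixed coset of $G'$, and for every $h$ in that coset
\[
\Pr[\pi(Y)=h]\ \ge\ \frac{1-\eps}{|G'|},\qquad \eps=(\ell m)^Cq^{-m/2}.
\]
The same holds for $Y^a$, for each letter $a$.
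\end{theorem}

Thus $\pi(Y)$ is within total variation distance $\eps$ of uniform on the coset, and it takes every value there if $\eps<1$. The coset is fixed because the number of occurrences of each letter is fixed. For the rest, we find many independent rearrangements in a prefix of $Y$, each of which changes the value by a nearly random commutator. The proof occupies this section.

Put $d=m-1$ and $V=q^d$. The \emph{window} of a word $y=y_1y_2\cdots$ at time $t\ge0$ is $y[t]=y_{t+1}\cdots y_{t+d}$.

\subsection{Comparison with a random register}
Choose independent uniform permutations $f_v$ of $\Sigma$ for $v\in\Sigma^d$. The map $F(av)=vf_v(a)$ permutes the $M=q^m$ states in $\Sigma^m$. The \emph{random register} starts from a uniform state $y_1\cdots y_m$ and continues by $y_{t+m}=f_{y[t]}(y_t)$.

Let $\mathcal D$ be the event that $F$ is a single cycle. There are $(q!)^V/M$ de Bruijn words up to rotation \cite{AB}, so $\Pr[\mathcal D]=1/M$. Given $\mathcal D$, the word $y_1\cdots y_M$ has the law of $Y$.

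\begin{lemma}\label{lem:compare}
For every word $w$ of length $T\le V/m^2$,
\[
\Pr[Y\text{ begins with }w]\le 11q^2m\,\Pr[y\text{ begins with }w].
\]
\end{lemma}
\begin{proof}
Condition on $y$ beginning with $w$. By Bayes' rule it suffices to show that $\mathcal D$ now has probability at most $11q^2m/M$. The $f_v$ remain independent, and each is uniform subject to some prescribed values. Values are prescribed only for $v$ in a set $W$ of at most $T$ windows.

Regard $F$ as a permutation matrix, and let $\bar F=\E F$, a doubly stochastic matrix. We use the following form of the determinant count of Euler tours:
\[
\E\det(I-zF)=\det(I-z\bar F).
\]
To prove it, average over one $f_v$ at a time and expand multilinearly in the rows $av$ for which $f_v(a)$ is not prescribed. A term containing two such rows of $F$ has mean zero, since exchanging the two values changes its sign. The corresponding term for $\bar F$ has two equal rows. The remaining terms contain at most one random row, and agree by linearity.

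Now $\det(I-zF)$ is the product of $1-z^{|c|}$ over the cycles $c$ of $F$. For $0<z<1$ it is non-negative, so
\begin{equation}\label{eq:det}
(1-z^M)\Pr[\mathcal D\mid w]\le\det(I-z\bar F)=\exp\Big(-\sum_{k\ge1}\frac{z^k}{k}\tr\bar F^k\Big).
\end{equation}
Call a pair of states $(u,u')$ exceptional if the word $uu'$ has a window in $W$ at one of the times $1,\dots,m$. The proportion of exceptional pairs is at most $mT/V\le1/m$. For all other pairs $\bar F^m(u,u')=1/M$. Let $r(u)$ and $r'(u')$ be the proportions of exceptional pairs in row $u$ and in column $u'$. Then $\bar F^{2m}(u,u')\ge(1-r(u)-r'(u'))/M$. As $\bar F$ is doubly stochastic, for $k\ge2m$ we get
\[
\tr\bar F^k=\sum_{u,u'}\bar F^{2m}(u,u')\,\bar F^{k-2m}(u',u)\ge1-2/m .
\]
The earlier traces are non-negative. For $z=1-1/M$ the sum in \eqref{eq:det} is therefore at least $(1-2/m)\ln M-1-\ln(2m)$. The right side of \eqref{eq:det} is then at most $2eq^2m/M$, while $1-z^M>1/2$.
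\end{proof}

\subsection{Exchanges within blocks}
Suppose that a word is cut as $W_0W_1W_2W_3W_4$, where $W_0$ and $W_0W_1W_2$ end in the same window, and so do $W_0W_1$ and $W_0W_1W_2W_3$. The \emph{exchange}
\[
W_0W_1W_2W_3W_4\longmapsto W_0W_3W_2W_1W_4
\]
is the classical cross-join operation. It swaps two paths with the same endpoints in the de Bruijn graph. It thus preserves the first window, the last window, and the multisets of subwords of lengths $d$ and $m$. Applied to a subword of a de Bruijn word, it gives another de Bruijn word.

Given a linear order on $\Sigma^d$, define a map $\tau$ on words as follows. Take the two least windows that occur more than once. If they exist, each occurs exactly twice, and their occurrences alternate, perform the exchange. Otherwise do nothing. The same two windows are selected afterwards, so $\tau$ is an involution.

Fix the parameters
\[
b=\ell d,\qquad k=\lceil\sqrt{8\ell V}\rceil,\qquad L=4(k+2)b+8\ell,\qquad \theta=d^2q^2/V,
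\]
\[
R=\lceil4L^2\theta\rceil,\qquad K=\lceil16R^2\ln(|G|^2q^{3m})\rceil,\qquad T=KL.
\]
Let $O^*$ hide a factor $(\ell m)^{O(1)}$, with constants depending only on $q$. Then $R,K=O^*(1)$ and $T=O^*(\sqrt V)$. We may assume $T\le V/m^2$, since otherwise the theorem is vacuous for large $C$.

Cut the first $T$ letters of a word into \emph{blocks} $X_1,\dots,X_K$ of length $L$. Choose $K$ independent uniformly random orders on $\Sigma^d$, independent of the word, with involutions $\tau_1,\dots,\tau_K$. Let $\phi_0$ be the point mass at $1\in G$ minus the uniform distribution on $G'$, and put
\begin{equation}\label{eq:phi}
\phi_j=\tfrac12\big(\pi(X_j)+\pi(\tau_jX_j)\big)\phi_{j-1}.
\end{equation}
We shall show that $\phi_K$ is very small for the output $y$ of the random register.

\subsection{Repeated windows of the random register}
Divide each block into consecutive parts $I_1,S,I_2,I_3,S',I_4$. Each $I_i$ has length $(k+2)b$, and the \emph{slots} $S,S'$ have length $4\ell$. A time $t\le T-d$ is \emph{reserved} if $t=0$ or if one of the positions $t,\dots,t+m$ lies in a slot. There are $O^*(1)$ reserved times.

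Following \cite{ACH}, we generate $y$ from independent uniform letters $\xi_1,\dots,\xi_T$. Call $t$ a \emph{repeat} if $y[t]=y[s]$ for some $0\le s<t$. Put $y_i=\xi_i$ for $i\le m$. If $t\ge1$ is not a repeat, put $y_{t+m}=\xi_{t+m}$. If it is, draw $y_{t+m}=f_{y[t]}(y_t)$ from its law given the values of $f_{y[t]}$ exposed so far, using an independent auxiliary variable $\omega_t$. This gives $y$ the right law.

An ordered pair of distinct times $(s,t)$ is a \emph{near match} if $\xi[s]$ and $\xi[t]$ differ in at most two places. A given pair is a near match with probability at most $\theta$, even if the windows overlap. Call $\xi$ \emph{regular} if both of the following hold.
\begin{itemize}
\item[(R1)] No near match $(s,t)$ involves a reserved time or has $|t-s|\le3d$.
\item[(R2)] Any near matches $(s,t)$ and $(s',t')$ with $|t-t'|\le d$ satisfy $t-s=t'-s'$.
\end{itemize}

\begin{lemma}\label{lem:edit}
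The word $\xi$ is regular with probability $1-O^*(V^{-1/2})$. If it is regular, then
\begin{itemize}
\item[(a)] $y[s]=y[t]$ with $s\neq t$ implies that $(s,t)$ is a near match;
\item[(b)] $\xi[s]=\xi[t]$ with $s<t$ implies that $y[s-i]=y[t-i]$ for some $0\le i\le d$.
\end{itemize}
\end{lemma}
\begin{proof}
Condition (R1) fails with probability $O^*(T\theta)$. Suppose that $(s,t),(s',t')$ violate (R2) and both gaps exceed $3d$ in absolute value. Then the windows at $s,s'$ are disjoint from those at $t,t'$. The pairs of positions being compared form two matchings between these two sets of positions, with different shifts. Their union is a forest, because an alternating cycle would have non-zero total displacement. So the $2d$ comparisons are independent, and both near matches occur with probability at most $\theta^2$. The total failure probability is $O^*(T\theta+T^3\theta^2)=O^*(V^{-1/2})$.

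Let $\xi$ be regular. The number of places where $y[t]$ differs from $\xi[t]$ is at most the number of repeats in $[t-d,t)$. For (a) it suffices to show that any two repeats are more than $d$ apart. If not, let $t$ be the first repeat with another repeat $t'\in[t-d,t)$. Write $y[s]=y[t]$ and $y[s']=y[t']$, with $s<t$ and $s'<t'$. Up to time $t$ each window has at most one altered letter, so both pairs are near matches. By (R2) they have the same gap $\Delta$. The two equalities together show that the states $y_{s'+1}\cdots y_{s'+m}$ and $y_{t'+1}\cdots y_{t'+m}$ agree. Since $F$ is invertible, $y[0]=y[\Delta]$. Then $(0,\Delta)$ is a near match, contrary to (R1).

For (b), a repeat $t'\in[s-d,s)$ would give a near match $(s',t')$ with $t'-s'>0$. Compared with $(t,s)$, this violates (R2). A repeat $t'\in[t-d,t)$ gives $y[s']=y[t']$ with $t'-s'=t-s$, as required. If neither interval contains a repeat, then $y[s]=\xi[s]=\xi[t]=y[t]$.
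\end{proof}

Call a block \emph{good} if its windows at unreserved times have the following properties. At most $R$ different windows occur more than once, and none occurs more than twice. For every residue $\rho$ modulo $\ell$, some window occurs inside $I_1$ and inside $I_3$ at distance congruent to $\rho$, and the same holds for $I_2$ and $I_4$. Goodness does not depend on the letters in the slots.

\begin{lemma}\label{lem:good}
With probability $1-O^*(V^{-1/2})$, at least $K/4$ blocks of $y$ are good.
\end{lemma}
\begin{proof}
In a part beginning at position $o+1$, consider the $k$ windows of $\xi$ at times $o+bi+\rho$ for $1\le i\le k$, where $0\le\rho<\ell$ is an offset. They are disjoint, and they stay inside the part when moved back by up to $d$ places. Compare those of offset $0$ in $I_1$ with those of offset $\rho$ in $I_3$. All the distances are congruent to $\rho$. The $k^2$ possible equalities are pairwise independent, each of probability $1/V$. By Chebyshev's inequality, the probability that none holds is at most $V/k^2\le1/(8\ell)$. The same is true for $I_2$ and $I_4$. So all $2\ell$ kinds of equality occur with probability at least $3/4$.

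By Markov's inequality the block contains at most $R$ near matches with probability at least $3/4$. Both events thus hold with probability at least $1/2$, independently for different blocks. By Hoeffding's inequality they hold in at least $K/4$ blocks, except with probability $e^{-K/8}\le q^{-m}$.

If $\xi$ is regular, these blocks of $y$ are good by Lemma \ref{lem:edit}. Indeed, (b) supplies the required occurrences and (a) bounds the number of repeated windows. Together with (a), condition (R1) shows that repeated windows have unreserved times, and (R2) excludes a third occurrence.
\end{proof}

\subsection{Proof of equidistribution}
\begin{lemma}\label{lem:small}
For the random register, $\|\phi_K\|\le q^{-m}/|G|$ with probability $1-O^*(V^{-1/2})$.
\end{lemma}
\begin{proof}
We first make the slots independent of the other letters. Build $\hat y$ from the same $\xi$ and $\omega$ as $y$, but ignore the reserved times: at such a time copy $\xi_{t+m}$, and record neither the window nor the value of $f$. Outside the slots, $\hat y$ is a function of $\omega$ and of the letters of $\xi$ outside the slots. Inside them it equals $\xi$. Define $\hat\phi_j$ from $\hat y$ by \eqref{eq:phi}, using only windows at unreserved times to select the exchange. If $\xi$ is regular, no repeated window of $y$ occurs at a reserved time. Induction on time then gives $\hat y=y$, and hence $\hat\phi_K=\phi_K$.

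Condition on $\hat y$ outside the slots. The slots and the orders remain independent and uniform. Let block $j$ be good, and condition also on the slots and orders of earlier blocks. This fixes $\phi=\hat\phi_{j-1}$. If $X$ is the block and $X'$ its image under the selected exchange, the parallelogram law gives
\begin{equation}\label{eq:par}
\|\hat\phi_j\|^2=\|\phi\|^2-\tfrac14\|(\pi(X)-\pi(X'))\phi\|^2 .
\end{equation}

The function $\phi$ sums to zero on every coset of $G'$, so it involves only irreducible representations of degree at least $2$. In one of degree $f$, the mean of $\alpha^{-1}\beta^{-1}\alpha\beta$ over $G\times G$ is $f^{-2}I$. This is Frobenius' formula, a consequence of Schur's lemma. So the mean of $\|(\beta\alpha-\alpha\beta)\phi\|^2$ over $G\times G$ is at least $\frac32\|\phi\|^2$. The same bound must hold over $C_1\times C_2$ for some cosets $C_1,C_2$ of $H$.

The coset of $H$ containing the value of a word is determined by its length modulo $\ell$, and every coset arises. Since the block is good, it has two alternating windows which cut it as $W_0W_1W_2W_3W_4$ with
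\[
S\subset W_1,\qquad S'\subset W_3,\qquad \pi(W_1W_2)\in C_1,\qquad\pi(W_3W_2)\in C_2 .
\]
The $j$-th order selects these two windows with probability at least $R^{-2}$. In that case put
\[
\alpha=\pi(W_0)^{-1}\pi(W_1W_2)\pi(W_0),\qquad \beta=\pi(W_0)^{-1}\pi(W_3W_2)\pi(W_0).
\]
Then $\pi(X)=\gamma\beta\alpha$ and $\pi(X')=\gamma\alpha\beta$, where $\gamma=\pi(W_4)\pi(W_2)^{-1}\pi(W_0)$.

A slot has length $4\ell$, so its value is within $\frac12\cdot2^{-4}$ of uniform on $H$. Conjugation preserves the cosets of $H$. Hence $(\alpha,\beta)$ is within $1/16$ of uniform on $C_1\times C_2$, and the mean of $\|(\pi(X)-\pi(X'))\phi\|^2$ is at least $(\frac32-\frac4{16})\|\phi\|^2\ge\|\phi\|^2$. By \eqref{eq:par},
\[
\E\|\hat\phi_j\|^2\le\Big(1-\frac1{4R^2}\Big)\|\phi\|^2 .
\]
Other blocks do not increase the norm, and $\|\phi_0\|\le1$. If at least $K/4$ blocks are good, we obtain $\E\|\hat\phi_K\|^2\le e^{-K/(16R^2)}\le|G|^{-2}q^{-3m}$. Markov's inequality and Lemmas \ref{lem:edit} and \ref{lem:good} finish the proof.
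\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:db}]
The function $\phi_K$ depends only on the orders and on the first $T$ letters. By Lemma \ref{lem:compare}, the conclusion of Lemma \ref{lem:small} therefore holds for $Y$ as well.

Apply $\tau_j$ to block $j$ of $Y$ with probability $1/2$, independently for each $j$, and call the result $Y^*$. For fixed orders and coin tosses this is a bijection of the de Bruijn words, so $Y^*$ is again uniform. Given $Y$ and the orders, the law of the value of the first $T$ letters of $Y^*$ is $\phi_K$ plus the uniform distribution on a coset of $G'$. The later letters multiply this value by a fixed element. So whenever $\|\phi_K\|\le q^{-m}/|G|$, the value $\pi(Y^*)$ equals each element of its coset with conditional probability at least $(1-q^{-m})/|G'|$. Averaging proves the first assertion.

The run $a^m$ has a uniformly distributed cyclic position. It avoids the first $T$ letters except with probability $(T+m)/q^m=O^*(V^{-1/2})$. When it does, the deletion changes only the fixed element contributed by the later letters, and the same argument applies to $Y^a$.
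\end{proof}

\section{Longest orbits}\label{sec:long}
We return to the register \eqref{eq:reg} and the group $G$ of Theorem \ref{thm:groups}.

\begin{theorem}\label{thm:main}
Fix a prime power $q$. The following hold for all sufficiently large $n$.
\begin{enumerate}
\item If some even permutation of $n+1$ points has order $\lambda(n+1)$, then $\Lambda_2(n)=2^{n-1}\lambda(n+1)$. Otherwise $\Lambda_2(n)=(2^{n-1}-1)\lambda(n+1)$.
\item If $q>2$ is even, then $\Lambda_q(n)=q^{n-1}\mu$, where $\mu$ is the largest element order in $Sp_n(q)$ for even $n$, and in $\ff^{n-1}\rtimes Sp_{n-1}(q)$ for odd $n$. Moreover $q^{\lfloor n/2\rfloor}<\mu<3q^{\lfloor n/2\rfloor}$.
\item If $q$ is odd, put $r=n-1$ when $p\mid n-1$, and $r=n$ otherwise. Then
\[
\Lambda_q(n)=\gcd(n,2)\,q^{n-1}\,\frac{q^r-1}{q-1}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:db} with $\pi=B$ and $m=n-1$. By Lemma \ref{lem:mix}, $\eps<1$ for large $n$. So the de Bruijn words take every value in their coset of $G'$, and so do the words $Y^a$. We use \eqref{eq:len}, Proposition \ref{prop:gauge} and the bound $N\le q^{n-1}$ throughout.

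\textbf{Case 1:} \emph{$q=2$.} A de Bruijn word contains each letter $2^{n-2}$ times. The values of these words are therefore exactly the even permutations. One of $B(0)$ and $B(1)$ is odd, say $B(a)$, and the values of the words $Y^a$ are exactly the odd permutations. So the stated lengths are attained, and the first is clearly maximal. Write $\lambda=\lambda(n+1)$. If no even permutation has order $\lambda$, a master orbit of length $2^{n-1}$ gives at most $2^{n-1}(\lambda-1)$, and every other master orbit gives at most $(2^{n-1}-1)\lambda$. The latter number is the larger, since $\lambda<2^{n-1}$ for large $n$.

\textbf{Case 2:} \emph{$q>2$ is even.} Here $G'=G$, so every element of $G$ is the value of a de Bruijn word. Put $j=\lfloor n/2\rfloor$. The group $Sp_{2j}(q)$ has an element of order $q^j+1$, and none of order above $q^{j+1}/(q-1)$ \cite[Lemma 2.10]{GMPS}. Passing to the affine group at most doubles an order.

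\textbf{Case 3:} \emph{$q$ is odd.} Put $\kappa=\gcd(n,2)$. We have $\det\sigma=(-1)^{n-1}$ and $s\sigma=s$, and a de Bruijn word has odd length. The values of these words thus form the coset $\sigma H$. It consists of all matrices of determinant $(-1)^{n-1}$, subject to fixing $s$ when $r=n-1$. An element of $\ff_{q^r}^*$ of order $\kappa(q^r-1)/(q-1)$ has norm $(-1)^{n-1}$. Multiplication by it gives a member of the coset with that order. When $r=n-1$ we let it act on $\ker s$ and fix a complement.

It remains to see that no $h\in G$ has larger order. Let $f_1,\dots,f_c$ be the distinct irreducible factors of its characteristic polynomial other than $t-1$, with total degree $\delta$. Let $\nu$ be the largest multiplicity of any irreducible factor, including $t-1$. Then $\delta+\nu-1\le r$, since $t-1$ is a factor when $r=n-1$. The unipotent part of $h$ has order at most $p^{\lceil\log_p\nu\rceil}\le\min(q^{r-\delta},pn)$.

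If $\delta\le n/2$, then $\ord(h)\le pn\,q^{n/2}$, which is small enough for large $n$. Let $\delta>n/2$. If $c\ge2$, the order of the semisimple part divides the least common multiple of the numbers $q^{\deg f_i}-1$, which is at most $(q^\delta-1)/(q-1)$. If $c=1$, then $f_1$ is a simple factor and its roots have norm $\det h$. As $(\det h)^\kappa=1$, the order of the semisimple part divides $\kappa(q^\delta-1)/(q-1)$. In both cases
\[
\ord(h)\le q^{r-\delta}\,\kappa\,\frac{q^\delta-1}{q-1}\le\kappa\,\frac{q^r-1}{q-1}.\qedhere
\]
\end{proof}

\begin{corollary}
For fixed $q$ and large $n$, some master gives an orbit of the full length $q^{n-1}(q^n-1)$ iff $q=3$ and $n\equiv0$ or $2\pmod 6$.
\end{corollary}

\subsection{Typical binary masters and the Floquet transform}
By \cite[Theorem 4.1]{AS}, the slave has a Floquet transform over an extension field iff $\Phi$ has an $N$-th root there.

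\begin{corollary}
Let $q=2$ and choose the master uniformly among those of full period $N=2^{n-1}$. As $n\to\infty$, the longest orbit has length $2^{n-1}n^{(1/2+o(1))\ln n}$ with probability tending to one. The probability that a Floquet transform exists over some extension field is asymptotic to $\sqrt{8/(\pi n)}$.
\end{corollary}
\begin{proof}
Start the master at a random state. By Theorem \ref{thm:db}, the shuffle over one period is within $n^{O(1)}2^{-n/2}$ of uniform on $\Alt_{n+1}$. Erd\H os and Tur\'an \cite{ET} proved that almost all permutations of $n$ points have order $n^{(1/2+o(1))\ln n}$. This passes to a subgroup of index two.

Since $N$ is a power of $2$ and $N\ge n$, the $N$-th power of an invertible matrix in characteristic two is semisimple, and so has odd order. Conversely, if $\Phi$ has odd order, one of its powers is an $N$-th root. Permutations of odd order are even, and their exponential generating function is $\sqrt{(1+z)/(1-z)}$. Their proportion in $\Alt_{n+1}$ is therefore $2\binom{2j}{j}4^{-j}$, where $j=\lfloor(n+1)/2\rfloor$.
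\end{proof}

\subsection{A binary register with one multiplier}
The short orbits are caused by the wiring of \eqref{eq:reg}, and fewer gates do better. Factoring a matrix of order $2^n-1$ into elementary matrices is also the idea behind the counters of \cite{CDKS}. Here the factors must be supplied by a shift register.

\begin{corollary}
There is an absolute constant $C_1$ such that the following holds for $n\ge3$ and $m\ge C_1\ln n$. Drive the binary slave
\[
x_{k+n}=x_k+y_{k+1}x_{k+1}
\]
by an $m$-stage master of full period. Then a proportion at least $\varphi(2^n-1)/(2n(2^n-1))$ of these masters give an orbit of length $2^m(2^n-1)$, where $\varphi$ is Euler's function.
\end{corollary}
\begin{proof}
The step matrix is $\sigma(I+y\,e_0e_1^*)$. Lemma \ref{lem:mix} applies with the generators $I+e_ie_{i+1}^*$, indices modulo $n$. For distinct $i,j,l$, the matrix $I+e_ie_j^*$ is the commutator of $I+e_ie_l^*$ and $I+e_le_j^*$. Taking $l$ halfway from $i$ to $j$ shows recursively that every elementary matrix has length $O(n^2)$. So $G=G'=GL_n(2)$, with mixing length $n^{O(1)}$, and $\eps\le1/2$ in Theorem \ref{thm:db} if $C_1$ is large. The matrices of order $2^n-1$ form $\varphi(2^n-1)/n$ conjugacy classes, each with centralizer of order $2^n-1$.
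\end{proof}

\section{Numerical Examples}\label{sec:ex}
\subsection{Three stages over $\ff_2$}
The example in \cite[Section 6.1]{AS} has $y_0y_1y_2=011$. This word has value $U_2(1)U_1(1)=(2\;3)(1\;3)$, a $3$-cycle on four cards. It fixes two of the eight classes of colourings. The other six give orbits of length $9$, as found there. At this size the loss is hard to see. For $n=99$, however, Theorem \ref{thm:shuffle} bounds the factor gained from the slave by $\lambda(100)=232792560<2^{28}$, against the bound $2^{99}-1$ from counting states.

\subsection{Four stages over $\ff_2$}
Start from the deck $abcde$. One period of the master has the following effect.
\begin{center}
\begin{tabular}{llcc}
master word & final deck & order & longest orbit\\\hline
$00010111$ & $adbce$ & $3$ & $24$\\
$00011101$ & $dacbe$ & $3$ & $24$\\
$0010111$ & $dcabe$ & $4$ & $28$\\
$0011101$ & $cdbae$ & $4$ & $28$\\
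$000111$ & $cedab$ & $6$ & $36$
\end{tabular}
\end{center}
The table lists both master orbits of length $8$. The remaining ones of length $7$ omit the state $111$. They give even permutations, hence orbits of length at most $35$. Since $\lambda(5)=6$, we get $\Lambda_2(4)=36$. The formula of Theorem \ref{thm:main} would give $42$, so the restriction to large $n$ cannot simply be dropped.

\section{Conclusion}
The orbits of the compositional Fibonacci register are governed by a group of symmetric, symplectic or linear type, according to the field. For large $n$, masters of full period realize a whole coset of its commutator subgroup, and this determines the longest orbit exactly. We have not computed the threshold on $n$, and the extremal masters are found by a probabilistic argument with no bound on their circuit size. For linear masters only the upper bounds are established. The Galois register of \cite{AS}, whose master is linear by construction, is not treated here.

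\end{document}
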